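\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sB}{\mathscr{B}}

\begin{document}
\title{Lower Bounds Within a Factor $1-\eta$ of the Capacity of Input-Driven Finite-State Channels in Randomized Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
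\maketitle

\begin{abstract}
This paper gives computable lower bounds, with guaranteed relative accuracy, on the capacity of an input-driven finite-state channel with finite alphabets, rational transition probabilities and a known initial state. The dynamic programming bound of Rameshwar and Kashyap can be an arbitrarily small fraction of capacity, and its block extensions can need exponentially many block inputs to reach any fixed fraction. We enlarge the actions of the dynamic program to small codebooks, and show how to find good ones. Let $n$ be the number of state transitions plus the number of output symbols. For every such channel and every $\eta\in(0,1/2]$, a randomized algorithm finds, with probability at least $9/10$, a lower bound that is at least $1-\eta$ times the capacity, together with an input that achieves it. Its running time is $\exp(O(\eta^{-5}\ln^{14}(n/\eta)))$ times a polynomial in the length of the channel description, however small the capacity is. We also give an explicit bound, computable in deterministic polynomial time, that is always within a factor $O(\ln n)$ of capacity.
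\end{abstract}

\section{Introduction}

Finite-state channels (FSCs) describe communication and storage systems whose behaviour depends on the past through a finite memory. Their capacity is in general given only as a limit of optimization problems of exponentially growing size \cite{Gallager}. We consider \emph{input-driven} FSCs, in which the inputs and the initial state determine all later states. Memoryless channels with a finite-state input constraint are of this kind, as are channels with finite intersymbol interference and memoryless noise.

Rameshwar and Kashyap \cite{RK} bounded the capacity $C$ of an input-driven FSC from below by the value of a dynamic program (DP) with reward $I(X_t;Y_t\mid S_{t-1})$. They solved this DP for runlength-limited binary channels, recovering in particular a bound of Zehavi and Wolf \cite{ZW}. Their bound is cheap to evaluate, but it discards all information that reaches the receiver through the state, and it can be an arbitrarily small fraction of $C$. In this paper, we strengthen it to a bound that is at least $(1-\eta)C$ for every input-driven FSC with a known initial state. For fixed $\eta$ and rational transition probabilities, the new bound is computed in randomized quasi-polynomial time. A simpler bound, computed in deterministic polynomial time, loses at most a logarithmic factor.

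Earlier methods come with guarantees of other kinds. Block bounds in the style of \cite[Sec.~4.6]{Gallager} have an additive error of order $(\ln|\sS|)/T$, where $\sS$ is the state set, at a cost exponential in the block length $T$. This says little when $C$ is small, as it is for restrictive constraints or heavy noise. The information rate of a given Markov input can be simulated \cite{Arnold} or bounded by variational formulas \cite[Thm.~2]{SS}. The algorithms of \cite{GBAA,Han,WHAM} optimize over Markov inputs of a fixed order, with global guarantees under concavity assumptions. Expansions are available at low and high noise \cite{HM,Pfister}, and duality gives upper bounds \cite{Thangaraj,Huleihel}. The closest analogue of our result concerns channels with deterministic outputs. There the problem reduces to counting the words accepted by a nondeterministic automaton, which can be done approximately in randomized quasi-polynomial time \cite{KSM}, and even in polynomial time \cite{ACJR}. For noisy input-driven FSCs, we know of no earlier algorithm that guarantees any fixed fraction of $C$ in time subexponential in the number of states. Some restriction on the channel is necessary, since the capacity of a general FSC with a known initial state is uncomputable \cite{EPG}.

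Our approach is to cut the transmission into pieces that each carry a polylogarithmic amount of information, so that a small codebook suffices for each piece. We build the codebook greedily, in the manner of Feinstein \cite{Feinstein} and of the Frank--Wolfe method \cite{FW}. Each step asks for a path whose output law is far, in divergence, from the output law of the current codebook. This search is the main difficulty, because the divergence is not additive along the path. We express its variation as an average of additive scores, and prove that the vector of sampled scores takes only quasi-polynomially many essentially different values. A second DP then carries out the search.

Several tools used in this step are borrowed. Describing a nonlinear function by a small family of its gradients is an idea from \cite{CD}. Keeping one solution for each approximate score vector is standard in multi-objective optimization \cite{PY}, as is merging and pruning summaries along a binary tree \cite{AHV}. Our count of score vectors combines a perceptron-type covering argument \cite{Zhang} with the sampling argument of \cite{LMM}.

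Section~\ref{sec:notation} fixes the model, and Section~\ref{sec:results} presents the results. The two DPs are described in Section~\ref{sec:DP}. Section~\ref{sec:examples} makes comparisons with \cite{RK} on input-constrained channels. Section~\ref{sec:proofs} has the proofs, and Section~\ref{sec:conc} lists open questions.

\section{Notation and Preliminaries}\label{sec:notation}

\subsection{Notation}

Information is measured in nats, and $h_b$ is the binary entropy function. Constants in $O(\cdot)$ are absolute. We write $\langle p,g\rangle=\sum_y p(y)g(y)$ and $x_+=\max(x,0)$. For distributions $p,q$ on a finite set, $D(p\|q)$ is the Kullback--Leibler divergence, $\chi^2(p\|q)=\sum_y(p(y)-q(y))^2/q(y)$, and $\beta(p,q)=\sum_y\sqrt{p(y)q(y)}$ is the Bhattacharyya coefficient. For laws of a single output symbol, we put
\[
\dd(p,q)=\sum_y\bigl(\sqrt{p(y)}-\sqrt{q(y)}\bigr)^2=2-2\beta(p,q).
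\]
For laws $P,P'$ of output sequences, with marginals $P_t,P'_t$, we put $\dd(P,P')=\sum_t\dd(P_t,P'_t)$. The function $\dd$ is convex, and $\sqrt{\dd}$ obeys the triangle inequality.

\subsection{Channel Model}

An input-driven FSC has finite state, input and output alphabets $\sS,\mathscr{X},\sY$, and a set $\sE\subseteq\sS\times\mathscr{X}$ of allowed pairs, containing at least one pair for each state. We regard $\alpha=(s,x)\in\sE$ as an edge from $s$ to the next state $f(s,x)$, carrying an output law $W_\alpha$ on $\sY$. An input sequence is then a walk $a=(a_1,\dots,a_\tau)$, and its output has the law $W_a=W_{a_1}\otimes\dots\otimes W_{a_\tau}$.

Both terminals know the initial state $s_0$, and states that cannot be reached from $s_0$ are deleted. Let $C_N(s)$ be the maximum of $I(A;Y^N)$ over random walks $A$ of length $N$ starting at $s$, with arbitrary distribution. As in \cite[Thm.~II.1]{RK}, the capacity is
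\[
C=\lim_{N\to\infty}C_N(s_0)/N .
\]
We set $n=|\sE|+|\sY|$. In statements about algorithms, the probabilities $W_\alpha(y)$ are rational, and $\ell$ is the bit length of the table that lists them and $f$.

Let $\sA_\tau(s,s')$ be the set of walks of length $\tau$ from $s$ to $s'$. When it is nonempty, we call $(s,s',\tau)$ \emph{feasible}, and write $c_\tau(s,s')$ for the maximum of $I(A;Y^\tau)$ over distributions on this set. By convention, $c_0(s,s)=0$.

\subsection{Information Inequalities}

We use the following standard facts about a random walk $A$ and its output $Y$. If $U$ is a function of $A$, then $I(A;Y)\le H(U)+I(A;Y\mid U)$. If the walk is cut at fixed times, then $I(A;Y)$ is at most the sum of the mutual informations between the segments and their outputs; we call this \emph{subadditivity}. Next,
\begin{equation}\label{eq:dual}
I(A;Y)=\min_Q\E\, D(W_A\|Q)\le\max_aD(W_a\|Q')\quad\text{for every law }Q'.
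\end{equation}
If $A$ is uniform on two walks $a,a'$, then comparison with the cutoff rate \cite[Sec.~5.6]{Gallager} gives
\begin{equation}\label{eq:cutoff}
I(A;Y)\ge\ln\frac{2}{1+\beta(W_a,W_{a'})}\ge\frac{1-\beta(W_a,W_{a'})}{2}.
\end{equation}

For laws $p,q$ on $\sY$, we have $\dd(p,q)\le-2\ln\beta(p,q)\le D(p\|q)$. Hence $\dd(P,P')\le D(P\|P')$ whenever $P'$ is a product law. If $p\le e^{\lambda}q$, then
\begin{equation}\label{eq:hel}
D(p\|q)\le(2+\lambda)\,\dd(p,q),\qquad
\Bigl\langle p,\ln^2\frac pq\Bigr\rangle\le(2+\lambda)^2\,\dd(p,q).
\end{equation}
The first bound is classical \cite{BM}, and follows from $r\ln r-r+1\le(2+(\ln r)_+)(\sqrt r-1)^2$. The second follows from $|\ln x|\le(1+\lambda/2)|x-1|$ for $x=\sqrt{q/p}\ge e^{-\lambda/2}$. Finally, $p\le2q+2(\sqrt p-\sqrt q)^2$ for all $p,q$, so every function $g$ satisfies
\begin{equation}\label{eq:change}
\langle p,g^2\rangle\le2\langle q,g^2\rangle+2\|g\|_\infty^2\,\dd(p,q).
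\end{equation}

\section{Main Results}\label{sec:results}

All results concern the model of Section~\ref{sec:notation}. No connectedness, aperiodicity or positivity is assumed.

\begin{definition}
A \emph{codebook} $u$ at a state $s$ is a distribution on walks from $s$ of a common length $\tau(u)\ge1$. The mutual information between the walk and its output is denoted by $I(u)$. A \emph{cycle} is a sequence of codebooks $u_1,\dots,u_k$ in which $u_i$ is supported on $\sA_{\tau(u_i)}(v_{i-1},v_i)$ and $v_k=v_0$. Its \emph{rate} is $\sum_iI(u_i)/\sum_i\tau(u_i)$.
\end{definition}

We begin with an elementary variable-length form of the bound in \cite{RK}.

\begin{proposition}\label{prop:LB}
Let $\emptyset\ne\sS'\subseteq\sS$. For each $s\in\sS'$, let $u_s$ be a codebook at $s$ whose final state $S'$ lies in $\sS'$. If $\rho\in\mathbb{R}$ and $h:\sS'\to\mathbb{R}$ satisfy
\begin{equation}\label{eq:bellman}
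h(s)\le I(u_s)-\rho\,\tau(u_s)+\E_{u_s}h(S')\quad\text{for all }s\in\sS',
\end{equation}
then $C\ge\rho$. In particular, the rate of every cycle is at most $C$.
\end{proposition}

For codebooks of length one, \eqref{eq:bellman} is the Bellman inequality for the DP of \cite[Thms.~III.1 and~III.2]{RK}. We denote the value of that DP by $\rho_{\mathrm{RK}}$. Our main theorem says that the larger DP has a nearly optimal solution that can be found without examining exponentially many walks.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes an input-driven FSC with rational transition probabilities and a known initial state, and a number $\eta\in(0,1/2]$, and runs in time
\[
\ell^{O(1)}\exp\Bigl(O\bigl(\eta^{-5}\ln^{14}(n/\eta)\bigr)\Bigr).
\]
It returns a number $\hat\rho$ and a cycle, of rate $\rho$, such that with probability at least $9/10$,
\[
(1-\eta)\,C\le\hat\rho\le\rho\le C .
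\]
Each codebook in the cycle has length $(n/\eta)^{O(1)}$ and at most $\exp(O(\eta^{-1}\ln^2(n/\eta)))$ words.
\end{theorem}

The inequality $\rho\le C$ holds on every run. Taking the median of independent runs makes the failure probability of the estimate exponentially small.

Codebooks with two words give an explicit bound. For a feasible triple, let
\[
b_\tau(s,s')=\max_{a,a'\in\sA_\tau(s,s')}\ln\frac{2}{1+\prod_{t}\beta(W_{a_t},W_{a'_t})},
\qquad\text{and put}\qquad
\rho_2=\max\frac{\sum_ib_{\tau_i}(v_{i-1},v_i)}{\sum_i\tau_i}.
\]
The last maximum is over sequences of feasible triples $(v_{i-1},v_i,\tau_i)$, $1\le i\le k$, with $v_k=v_0$ and all $\tau_i\le4|\sS|^3$.

\begin{theorem}\label{thm:pair}
Every input-driven FSC with a known initial state satisfies
\[
\rho_2\le C\le120\,(1+\ln|\sE|)\,\rho_2 .
\]
For rational transition probabilities, $\rho_2$ can be computed to relative accuracy $2^{-j}$ in deterministic time polynomial in $\ell$ and $j$.
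\end{theorem}

The logarithm cannot be removed for $\rho_2$, since a noiseless channel with one state and $|\sE|\ge2$ has $\rho_2=\ln2$ and $C=\ln|\sE|$. For comparison, Section~\ref{sec:examples} shows the following.
\begin{itemize}
\item The ratio $C/\rho_{\mathrm{RK}}$ is unbounded even among the runlength-limited erasure channels treated in \cite{RK}.
\item There are channels with four input symbols on which the $T$-block extension of $\rho_{\mathrm{RK}}$ is an $O(T/|\sS|)$ fraction of $C$.
\end{itemize}

\begin{remark}
The improvement is in the worst-case guarantee. On a particular channel, $\rho_{\mathrm{RK}}$ may exceed $\rho_2$ or $\hat\rho$, and one then keeps the larger value. The exponents in Theorem~\ref{thm:main} are too large for practical use, and we do not claim better numerical values for small channels than the methods of \cite{Arnold,GBAA} provide.
\end{remark}

\section{DP Formulation}\label{sec:DP}

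An outer DP joins codebooks into a cycle, and an inner DP chooses their words.

\subsection{The Outer DP}

The DP state is the channel state. An action is a codebook on some $\sA_\tau(s,s')$. It takes time $\tau$, leads from $s$ to $s'$, and earns a reward $r$ that is a lower estimate of its mutual information. For a finite list of actions containing a cycle, the largest reward per unit time of a cycle is the value of the linear program
\begin{equation}\label{eq:LP}
\min\bigl\{\rho:\ h(s)\ge r-\rho\tau+h(s')\text{ for all actions},\ \ h\in\mathbb{R}^{\sS}\bigr\}.
\end{equation}
Indeed, such an $h$ exists exactly when no cycle has positive total weight $r-\rho\tau$. At an optimum, the tight constraints contain an optimal cycle. Thus the outer DP is solved in time polynomial in the size of the list.

For $\rho_2$, the rewards $b_\tau(s,s')$ come from the Viterbi recursion on pairs of states, which minimizes $\prod_t\beta(W_{a_t},W_{a'_t})$ between $(s,s)$ and $(s',s')$. A nonzero value of $1-\beta(W_\alpha,W_{\alpha'})$ is at least $2^{-O(\ell)}$, so polynomially many bits of precision suffice. This proves the computational part of Theorem~\ref{thm:pair}.

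\subsection{The Inner DP}\label{sec:inner}

Fix a feasible triple $(s,s',\tau)$, and integers $L\ge3$ and $B\ge L^2$. Assume that
\begin{equation}\label{eq:A}
n\tau\le e^L,\qquad 0<W_\alpha(y)\le e^LW_{\alpha'}(y)\quad\text{for all }\alpha,\alpha'\in\sE,\ y\in\sY .
\end{equation}
The proof of Theorem~\ref{thm:main} will reduce to this situation. Note that the ratio bound also holds for any two mixtures of edge laws.

We choose $M=\lceil e^{5B}\rceil$ walks $a^1,\dots,a^M\in\sA_\tau(s,s')$, with repetitions allowed, and give them equal weights. The first is arbitrary. Given $a^1,\dots,a^k$, let $Q=\frac1k\sum_{j\le k}W_{a^j}$. To find $a^{k+1}$, perform Steps 1--3 for every $m\le\tau$ and $j\le k$. In these steps, all laws are restricted to the first $m$ outputs, $q=W_{a^j}$, and
\[
\gamma=\frac1{4BL},\qquad N=4^{LB^3}.
\]

\emph{Step 1: scores.} For $z\in\sY^m$, let $Q^z_t$ be the conditional law, under $Q$, of output $t$ given that the other outputs agree with $z$. It is a mixture of edge laws. Define
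\[
g_{z,t}=\frac1{2L}\Bigl(\ln\frac{Q_t^z}{q_t}-\Bigl\langle q_t,\ln\frac{Q_t^z}{q_t}\Bigr\rangle\Bigr),
\]
so that $|g_{z,t}|\le1$ and $\langle q_t,g_{z,t}\rangle=0$. For a walk $a$ indexed by an interval $\sT\subseteq\{1,\dots,m\}$, put
\[
w(a)=\sum_{t\in\sT}\Bigl(D(W_{a_t}\|q_t)+\frac1m\Bigr),\qquad
\phi_z(a)=\sum_{t\in\sT}\langle W_{a_t},g_{z,t}\rangle,\qquad
V_z(\sT)=\sum_{t\in\sT}\langle q_t,g_{z,t}^2\rangle .
\]
All three quantities are additive under concatenation.

\emph{Step 2: sampling.} Draw $z^1,\dots,z^N$ independently from $Q$. Let $a,a'$ be walks on $\sT$ with the same endpoints, and let $w_0=\min(w(a),w(a'))$. We call them \emph{$\gamma$-close} if
\[
|w(a)-w(a')|\le\gamma w_0\quad\text{and}\quad
|\phi_{z^i}(a)-\phi_{z^i}(a')|\le\gamma\bigl(w_0+V_{z^i}(\sT)\bigr)\ \text{ for all }i\le N.
\]
We use a numerical test that accepts all $(\gamma/2)$-close pairs and accepts only $\gamma$-close pairs. Since $w_0\ge1/m$, evaluating the scores to within $\gamma/(100m)$ is enough for this.

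\emph{Step 3: merging and pruning.} Halve $\{1,\dots,m\}$ recursively, obtaining a binary tree of intervals of height at most $2L$. For each interval and each pair of endpoints, we keep a list of walks. At a leaf, the list consists of all edges with those endpoints. At any other node, scan all concatenations of walks listed at its two children that have those endpoints. Keep a concatenation unless the test accepts it together with a walk already kept.

\emph{Step 4: selection.} Collect the walks listed at the roots, over all $m$ and $j$, that are prefixes of walks in $\sA_\tau(s,s')$. Complete each arbitrarily to a walk $a\in\sA_\tau(s,s')$, and estimate $D(W_a\|Q)$ to within $1$ by sampling. Let $a^{k+1}$ have the largest estimate.

\begin{proposition}\label{prop:core}
Assume \eqref{eq:A}. In time $\ell^{O(1)}\exp(O(B^5L^4))$, this procedure yields a codebook $u$ on $\sA_\tau(s,s')$, and one can compute a number $r$, such that with probability at least $1-e^{-B}$,
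\[
\min\{c_\tau(s,s'),B\}-O(L^2)\le r\le I(u).
\]
\end{proposition}

\section{Input-Constrained Channels}\label{sec:examples}

The two examples in this section show what is lost by actions of short length.

\subsection{The Runlength-Limited Erasure Channel}

In a $(d,k)$-runlength-limited sequence, successive ones are separated by at least $d$ zeros, and no run of zeros is longer than $k$.

\begin{proposition}\label{prop:RLL}
Let $1\le d<k\le\infty$. The $(d,k)$-constrained binary erasure channel with erasure probability $\epsilon$ has, for every integer $m\ge1$, a cycle of rate at least
\[
\frac{(1-\epsilon^m)\ln(d+1)}{(d+1)(m+2d+2)} .
\]
For $k=d+1$, it follows that $\liminf_{\epsilon\to1}C/\rho_{\mathrm{RK}}\ge\log_2(d+1)$.
\end{proposition}

\begin{proof}
Use the uniform distribution on the $d+1$ words
\[
(0^{d+1}1)^i\,(0^d1)^{m+d+1}\,(0^{d+1}1)^{d-i},\qquad0\le i\le d.
\]
They are closed walks of a common length at most $(d+1)(m+2d+2)$. In the window $(d+1)^2<t\le(m+d+1)(d+1)$, word $i$ has its ones exactly at the $m$ times $t\equiv i\pmod{d+1}$. Any one of these, if unerased, identifies $i$. Hence $H(A\mid Y)\le\epsilon^m\ln(d+1)$, which proves the first claim.

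By \cite[Sec.~V]{RK}, $\rho_{\mathrm{RK}}$ equals $1-\epsilon$ times the noiseless capacity of the constraint. For $k=d+1$, the latter is at most $(\ln2)/(d+1)$. Let $\epsilon\to1$ and then $m\to\infty$.
\end{proof}

\subsection{A Repetition Constraint}

Let $\rho_{\mathrm{RK}}^{(T)}$ be the bound of \cite{RK} applied to blocks of $T$ inputs and divided by $T$. The reward of a block is the mutual information between its inputs and outputs, given the state at its start.

Fix $r\ge2$, and let the input be a pair of bits. The first bit must be constant on consecutive frames of length $r$, and is erased with probability $1-1/r$. The second is unconstrained, and is independently erased with probability $1-1/r^2$. The state records the position in the frame and, once the frame has begun, its first bit. Thus $|\sS|=2r-1$.

\begin{proposition}\label{prop:rep}
For this channel, $\rho_{\mathrm{RK}}^{(T)}\le2(T+1)C/r$ for all $T\ge1$.
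\end{proposition}

\begin{proof}
Sending one uniform bit per frame gives $C\ge(1-e^{-1})(\ln2)/r\ge(\ln 2)/(2r)$. At any position of a frame beyond the first $T$, the first bit is determined by the state at the start of the current block. By subadditivity, the first bits therefore contribute at most $(T/r)(\ln2)/r$ per channel use to $\rho_{\mathrm{RK}}^{(T)}$. The second bits contribute at most $(\ln2)/r^2$.
\end{proof}

To reach a fixed fraction of $C$, the block bound thus needs $T=\Omega(|\sS|)$. It then has at least $2^T$ block inputs, with distinct output laws, at every state.

\section{Proofs}\label{sec:proofs}

\subsection{Cycles and Two-Word Codebooks}

\begin{proof}[Proof of Proposition~\ref{prop:LB}]
Draw $A$ from $u_s$, and continue with a walk $A'$ that is optimal for the state reached. If $Y,Y'$ are the two outputs, then $I(A,A';Y,Y')\ge I(A;Y)+I(A';Y'\mid A)$. Thus
\[
C_N(s)\ge I(u_s)+\E_{u_s}C_{N-\tau(u_s)}(S')\quad\text{for }N\ge\tau(u_s).
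\]
Choose $K$ so that $C_N(s)\ge N\rho+h(s)-K$ for all $s\in\sS'$ and $0\le N<\max_s\tau(u_s)$. By \eqref{eq:bellman} and induction, this holds for all $N$. Since $\sS'$ is reachable from $s_0$, we get $C\ge\rho$. For a cycle, concatenate independent words from its codebooks into one codebook, and take $\sS'=\{v_0\}$.
\end{proof}

The capacity is the largest of the capacities of the strongly connected components that contain an edge. Indeed, each component can be reached in a bounded number of steps. Conversely, a walk of length $N$ changes component fewer than $|\sS|$ times. Revealing the times and edges of these changes costs $o(N)$ nats, after which subadditivity applies. We may therefore treat one component at a time, with any of its states as $s_0$.

\begin{lemma}\label{lem:closed}
Suppose that the graph is strongly connected, with period $p\le|\sS|$. For an integer $k\ge1$, let $T=(k+2)p|\sS|^2$. Then $c_T(s_0,s_0)\ge\frac{k}{k+2}\,TC$.
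\end{lemma}

\begin{proof}
Let $m_0=p|\sS|^2$, and let $\sS_0$ be the cyclic class of $s_0$. The $p$th power of the adjacency matrix is primitive on $\sS_0$. By Wielandt's theorem \cite[Sec.~8.5]{HJ}, a primitive matrix of order $i$ has positive powers from the exponent $(i-1)^2+1$ on. So any two states of $\sS_0$ are joined by a walk of length exactly $m_0$.

Cut a long random walk from $s_0$ into segments of length $km_0$. Each segment begins and ends in $\sS_0$, and can be padded by $m_0$ edges on each side to lie in $\sA_T(s_0,s_0)$. Padding only adds outputs, so each segment has mutual information at most $c_T(s_0,s_0)$. Subadditivity gives $km_0C\le c_T(s_0,s_0)$.
\end{proof}

The next lemma cuts a transmission according to the information it carries.

\begin{lemma}\label{lem:split}
Let $(s,s',\tau)$ be feasible, $B>0$ and $\lambda\ge\ln(|\sE|\tau)$. There are feasible triples $(v_{i-1},v_i,\tau_i)$, $1\le i\le k$, with $v_0=s$, $v_k=s'$ and $\sum_i\tau_i=\tau$, such that $c_{\tau_i}(v_{i-1},v_i)\ge B$ for $i<k$, and
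\[
c_\tau(s,s')\le\Bigl(1+\frac\lambda B\Bigr)\sum_{i=1}^k\min\{c_{\tau_i}(v_{i-1},v_i),B\}.
\]
\end{lemma}

\begin{proof}
We use induction on $\tau$. If $c_\tau(s,s')\le B$, take $k=1$. Otherwise, let $A$ attain $c_\tau(s,s')$, and let $S_t$ be its state at time $t$. Let $U$ consist of the first time $t\ge1$ at which $c_t(s,S_t)>B$, and the edge $A_t$. Then $H(U)\le\lambda$. By conditioning on $U$ and using subadditivity, we find a value of $U$, with time $t$ and an edge from $v$ to $v'$, for which
\[
c_\tau(s,s')\le\lambda+c_{t-1}(s,v)+c_{\tau-t}(v',s')\le\lambda+B+c_{\tau-t}(v',s').
\]
Take $(s,v',t)$ as the first triple; it has $c_t(s,v')>B$. If $t=\tau$, we are done. Otherwise, apply the induction hypothesis to $(v',s',\tau-t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Proposition~\ref{prop:LB} and \eqref{eq:cutoff} give $\rho_2\le C$. For the other bound, pass to a component of largest capacity. Lemma~\ref{lem:closed} with $k=2$ gives $T\le4|\sS|^3$ with $c_T(s_0,s_0)\ge TC/2$. Put $\Lambda=2+\ln(|\sE|T)\le4(1+\ln|\sE|)$.

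Consider a feasible triple $(s,s',\tau)$ with $\tau\le T$. Let $\Delta\in[0,\infty]$ be the maximum of $-\ln\beta(W_a,W_{a'})$ over $a,a'\in\sA_\tau(s,s')$. Then $\dd(W_a,W_{a'})\le2\Delta$ for all such pairs. Let $\bar W_t$ be the average of the laws of the edges that these walks use at time $t$. Fix one of the walks, $a^0$, and let $q$ be the product of the laws
\[
q_t=(1-1/\tau)W_{a^0_t}+\bar W_t/\tau .
\]
Every $a\in\sA_\tau(s,s')$ has $W_{a_t}\le|\sE|\tau\,q_t$. By convexity, $\dd(W_{a_t},\bar W_t)\le2\Delta$ for each $t$, and hence $\dd(W_a,q)\le4\Delta$. From \eqref{eq:dual} and \eqref{eq:hel}, we obtain $c_\tau(s,s')\le4\Lambda\Delta$.

On the other hand, $b_\tau(s,s')=\ln(2/(1+e^{-\Delta}))$. This function of $\Delta$ is concave and increasing, vanishes at $0$, and exceeds $1/3$ at $1$. With $B=4\Lambda$, we therefore have
\[
\min\{c_\tau(s,s'),B\}\le4\Lambda\min\{\Delta,1\}\le12\Lambda\,b_\tau(s,s').
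\]
Lemma~\ref{lem:split}, applied to $(s_0,s_0,T)$ with $\lambda=\Lambda$, now gives $TC/2\le\frac54\cdot12\Lambda\,T\rho_2$. Thus $C\le30\Lambda\rho_2$.
\end{proof}

\subsection{Analysis of the Inner DP}

We assume \eqref{eq:A} in this subsection. A \emph{product law} now means a product of mixtures of edge laws. For the factors of such laws, \eqref{eq:hel} holds with $2+\lambda$ replaced by $2L$.

The first lemma bounds the total sensitivity of a log-likelihood ratio to single outputs. The bound does not depend on the length of the walks.

\begin{lemma}\label{lem:inf}
Let $P,W^1,\dots,W^k$ be product laws, $Q=\frac1k\sum_jW^j$, $G=\ln(Q/P)$ and $Z\sim P$. Write $Z_{-t}$ for $Z$ without its $t$th coordinate. Then
\begin{align}
\min_j\dd(P,W^j)&\le2\bigl(D(P\|Q)+\ln k\bigr),\label{eq:near}\\
\Var G(Z)\le\sum_t\E\Var\bigl(G(Z)\mid Z_{-t}\bigr)&\le52L^2\bigl(D(P\|Q)+\ln k\bigr).\label{eq:inf}
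\end{align}
\end{lemma}

\begin{proof}
Given $Z=z$, draw $J$ with probabilities $\pi_j(z)=W^j(z)/(kQ(z))$. Let $\nu^j$ be the law of $Z$ given $J=j$. Then
\[
\E\,\dd(\nu^J,P)\le\E\,D(\nu^J\|P)=I(J;Z)\le\ln k .
\]
The divergence of the joint law $P(z)\pi_j(z)$ from $W^j(z)/k=Q(z)\pi_j(z)$ equals $D(P\|Q)$. By the chain rule,
\[
\E\,\dd(\nu^J,W^J)\le\E\,D(\nu^J\|W^J)\le D(P\|Q).
\]
The triangle inequality gives $\E\,\dd(P,W^J)\le2(D(P\|Q)+\ln k)$, and \eqref{eq:near} follows.

The first inequality in \eqref{eq:inf} is the Efron--Stein inequality \cite[Thm.~3.1]{BLM}. For the second, let $\psi_{j,t}=\ln(W^j_t/P_t)$. Let $Z'\sim P$ be independent of $(Z,J)$, and let $Z^{(t)}$ be $Z$ with $Z_t$ replaced by $Z'_t$. We have $G(z)=\ln\bigl(\frac1k\sum_j\exp\sum_t\psi_{j,t}(z_t)\bigr)$. Convexity of the log-sum-exp function gives
\[
G(Z)-G(Z^{(t)})\le\sum_j\pi_j(Z)\bigl(\psi_{j,t}(Z_t)-\psi_{j,t}(Z'_t)\bigr).
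\]
By symmetry and Jensen's inequality,
\[
\E\Var\bigl(G(Z)\mid Z_{-t}\bigr)=\E\bigl(G(Z)-G(Z^{(t)})\bigr)_+^2\le2\E\,\psi_{J,t}(Z_t)^2+2\E\,\psi_{J,t}(Z'_t)^2 .
\]
Given $J=j$, the variables $Z_t$ and $Z'_t$ have laws $\nu^j_t$ and $P_t$. By \eqref{eq:hel} and \eqref{eq:change},
\[
\langle P_t,\psi_{j,t}^2\rangle\le4L^2\dd(P_t,W_t^j),\qquad
\langle\nu_t^j,\psi_{j,t}^2\rangle\le8L^2\dd(P_t,W_t^j)+2L^2\dd(\nu_t^j,P_t).
\]
The sum in \eqref{eq:inf} is thus at most $24L^2\,\E\,\dd(P,W^J)+4L^2\,\E\,\dd(\nu^J,P)$, which proves the claim.
\end{proof}

We shall twice pass to a prefix. For $P$ and $Q$ as in Lemma~\ref{lem:inf}, let $F_m$ be the divergence between their restrictions to the first $m$ outputs. The conditional laws of $Q$ are mixtures of edge laws, so the chain rule gives $0\le F_m-F_{m-1}\le L$. Take the first $m$ with $F_m\ge B$, or the full length if there is none. Then
\begin{equation}\label{eq:prefix}
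\min\{D(P\|Q),B\}\le F_m\le2B .
\end{equation}

\begin{lemma}\label{lem:step}
Let $P$ and $Q$ be as in Lemma~\ref{lem:inf}, with $\ln k\ge4B$, and let $Q^+=(kQ+P)/(k+1)$. Then
\[
D(P\|Q^+)\ge\min\{D(P\|Q),B\}-40L^2 .
\]
\end{lemma}

\begin{proof}
Restrict all laws to the prefix in \eqref{eq:prefix}; this does not increase the left side. Let $X=\ln(P/Q)(Z)$ with $Z\sim P$, so that $\E X=F_m\le\frac12\ln k$. Since $(Q^+/P)(Z)\le e^{-X}+1/k\le2e^{-\min(X,\ln k)}$,
\[
D(P\|Q^+)\ge F_m-\E(X-\ln k)_+-\ln2 .
\]
By \eqref{eq:inf}, $\Var X\le78L^2\ln k$. Apply $(x-y)_+\le x^2/(4y)$ with $x=X-F_m$ and $y=\ln k-F_m\ge\frac12\ln k$. This gives $\E(X-\ln k)_+\le39L^2$.
\end{proof}

A general family of $N$ additive scores could require lists of size exponential in $N$. Ours are inner products with vectors of controlled norm, and this keeps the lists much shorter.

\begin{lemma}\label{lem:list}
For every choice of $z^1,\dots,z^N$, each list in Step~3 has at most $\exp(O(B^5L^4))$ entries.
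\end{lemma}

\begin{proof}
Fix an interval $\sT$ and the endpoints, and put $\delta=\gamma/2$. No two listed walks are $\delta$-close. It is therefore enough to label all walks, using few labels, so that walks with the same label are $\delta$-close.

To a walk $a$, associate the vector $x_a(t,y)=\sqrt{W_{a_t}(y)}-\sqrt{q_t(y)}$ on $\sT\times\sY$. Then $\|x_a\|_2^2\le w(a)$. Write $g_z(t,y)=g_{z,t}(y)$ and $v_z(t,y)=\sqrt{q_t(y)}\,g_{z,t}(y)$, so that $\|v_z\|_2^2=V_z(\sT)$. Since $\langle q_t,g_{z,t}\rangle=0$,
\begin{equation}\label{eq:two}
\phi_z(a)=2\langle x_a,v_z\rangle+\langle x_a^2,g_z\rangle ,
\end{equation}
where $x_a^2$ is the entrywise square. The label has three parts.

First, $1/m\le w(a)\le mL+1$. Cover this range by $O(L/\delta)$ bins $[\omega,(1+\delta)\omega)$, and record the bin of $w(a)$. Within a bin, $\|x_a\|_2^2\le2\omega$.

Second, let $\hat v_i$ be the unit vector along $v_{z^i}$, ignoring zero vectors, and let $\xi=\delta\sqrt\omega/4$. Start from $x=x_a$. While some $i$ has $|\langle x,\hat v_i\rangle|>\xi$, subtract $\pm\xi\hat v_i$ from $x$, using the sign of that inner product, and record $i$ and the sign. Each step lowers $\|x\|_2^2$ by at least $\xi^2$. There are thus at most $32/\delta^2$ steps, and at most $(2N+1)^{32/\delta^2}$ records. Walks $a,a'$ with the same bin and record satisfy, for all $i$,
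\[
2|\langle x_a-x_{a'},v_{z^i}\rangle|\le4\xi\|v_{z^i}\|_2=\delta\sqrt{\omega V_{z^i}(\sT)}\le\frac\delta2\bigl(\omega+V_{z^i}(\sT)\bigr).
\]

Third, extend $x_a^2/(2\omega)$ to a probability vector by adding one point, at which all the $g_z$ are set to zero. Draw $K=\lceil128\delta^{-2}\ln(4N)\rceil$ independent points from it. By Hoeffding's inequality and a union bound, with probability at least $1/2$ the empirical mean of every $g_{z^i}$ is within $\delta/8$ of its mean. Record one sample with this property. There are at most $(m|\sY|+1)^K$ records. Walks with the same bin and record satisfy $|\langle x_a^2-x_{a'}^2,g_{z^i}\rangle|\le\delta\omega/2$ for all $i$.

By \eqref{eq:two}, walks with the same label are $\delta$-close. The logarithm of the number of labels is $O(\delta^{-2}L\ln N)=O(B^5L^4)$.
\end{proof}

\begin{lemma}\label{lem:search}
For any $a^1,\dots,a^k$ with $k<M$, Steps 1--4 take time $\ell^{O(1)}\exp(O(B^5L^4))$. With probability at least $1-e^{-7B}$, they return a walk with
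\[
D(W_{a^{k+1}}\|Q)\ge\min\{c_\tau(s,s'),B\}-O(L^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, some walk in $\sA_\tau(s,s')$ has divergence at least $c_\tau(s,s')$ from $Q$. Let $a$ be its prefix given by \eqref{eq:prefix}, let $m$ be the length of $a$, and restrict all laws to the first $m$ outputs. Then
\[
\min\{c_\tau(s,s'),B\}\le D(W_a\|Q)\le2B .
\]
Since $\ln k\le5B$, \eqref{eq:near} provides a $j$ for which $q=W_{a^j}$ has $\dd(W_a,q)=O(B)$. By \eqref{eq:hel}, $w(a)=O(LB)$. The objects $a,m,j$ do not depend on the samples. We analyse the run for this $m$ and $j$, and write $V_z=V_z(\{1,\dots,m\})$.

\emph{A representative of $a$ survives.} Put $\zeta_i=(1+\gamma)^i-1$. We claim that for every walk $b$ on an interval $\sT$ of height at most $i$ in the tree, there is a listed walk $b'$ with the same endpoints such that
\[
|w(b')-w(b)|\le\zeta_iw(b),\qquad|\phi_z(b')-\phi_z(b)|\le\zeta_i\bigl(w(b)+V_z(\sT)\bigr)
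\]
for all sampled $z$. At a leaf, take $b'=b$. At any other node, concatenate the representatives of the two halves of $b$. By additivity, the result satisfies the bounds with $\zeta_{i-1}$, and its $w$-value is at most $(1+\zeta_{i-1})w(b)$. It is either listed or $\gamma$-close to a listed walk. The claim follows because $\zeta_{i-1}+\gamma(1+\zeta_{i-1})=\zeta_i$.

As $\zeta_{2L}\le1/B$, the root lists a walk $a'$, with the endpoints of $a$, such that $|w(a')-w(a)|\le w(a)/B$ and no sample lies in
\[
\sB(a')=\bigl\{z:\ |\phi_z(a')-\phi_z(a)|>(w(a)+V_z)/B\bigr\}.
\]
There are at most $n^m$ sets of this form, and they are defined without reference to the samples. A fixed set of $Q$-probability at least $N^{-1/2}$ is missed by all samples with probability at most $e^{-\sqrt N}$. So, except with probability $n^me^{-\sqrt N}\le\exp(e^L-2^{LB^3})\le e^{-8B}$,
\begin{equation}\label{eq:bad}
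Q(\sB(a'))<N^{-1/2}.
\end{equation}
Fix samples for which \eqref{eq:bad} holds, and with them the walk $a'$.

\emph{The scores control the divergence.} For $\lambda\in[0,1]$, let $P^\lambda$ be the product law with factors $(1-\lambda)W_{a_t}+\lambda W_{a'_t}$. Let $\Gamma=\ln(Q/q)$. As a function of the $t$th output, with the others fixed to agree with $z$, $\Gamma$ differs from $2Lg_{z,t}$ by a constant. The product rule therefore gives
\[
\frac{d}{d\lambda}\E_{P^\lambda}\Gamma=2L\,\E_{Z\sim P^\lambda}\bigl[\phi_Z(a')-\phi_Z(a)\bigr].
\]
We have $D(W_a\|Q)=w(a)-1-\E_{W_a}\Gamma$, and likewise for $a'$. Hence
\begin{equation}\label{eq:interp}
D(W_a\|Q)-D(W_{a'}\|Q)=w(a)-w(a')+2L\int_0^1\E_{Z\sim P^\lambda}\bigl[\phi_Z(a')-\phi_Z(a)\bigr]\,d\lambda .
\end{equation}

Fix $\lambda$, and let $P=P^\lambda$ and $Z\sim P$. Convexity in each coordinate gives $D(P\|q)\le\max(w(a),w(a'))=O(LB)$. Since $Q\ge q/k$, we also have $D(P\|Q)=O(LB)$.

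To bound $\E V_Z$, let $F=\ln(Q_t^z/q_t)$, so that $|F|\le L$. Apply \eqref{eq:change} to $F-\langle P_t,F\rangle$. Then write $F=\ln(Q_t^z/P_t)+\ln(P_t/q_t)$ and use \eqref{eq:hel}. This gives
\[
4L^2\langle q_t,g_{z,t}^2\rangle=\Var_{q_t}F\le2\Var_{P_t}F+8L^2\dd(P_t,q_t)
\le4\Var_{P_t}\Bigl(\ln\frac{Q_t^z}{P_t}\Bigr)+24L^2\dd(P_t,q_t).
\]
The last variance is the conditional variance in \eqref{eq:inf}. Summing over $t$ and averaging over $Z$, we get
\[
\E V_Z\le52\bigl(D(P\|Q)+\ln k\bigr)+6D(P\|q)=O(LB).
\]

The complement of $\sB(a')$ thus contributes at most $(w(a)+\E V_Z)/B=O(L)$ to $\E|\phi_Z(a')-\phi_Z(a)|$. For the set itself, data processing and \eqref{eq:bad} give
\[
P(\sB(a'))\le\frac{D(P\|Q)+\ln2}{\frac12\ln N}=O(B^{-2}).
\]
By \eqref{eq:two}, $|\phi_z(a)|\le2\sqrt{w(a)V_z}+w(a)$, and likewise for $a'$. So $\E(\phi_Z(a')-\phi_Z(a))^2=O(L^2B^2)$. By the Cauchy--Schwarz inequality, $\sB(a')$ also contributes $O(L)$. Substituting in \eqref{eq:interp} yields
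\[
D(W_{a'}\|Q)\ge D(W_a\|Q)-O(L^2).
\]

\emph{Selection and running time.} The walk $a'$ has the endpoints of $a$, so it is completed in Step~4. Completion does not lower its divergence. By Lemma~\ref{lem:list}, there are $\exp(O(B^5L^4))$ candidates. The divergence of each is the mean of a log-likelihood ratio that is bounded in absolute value by $\tau L$ and can be evaluated in time polynomial in $k$, $\tau$ and $\ell$. By Hoeffding's inequality, $O(\tau^2B^5L^6)$ samples per candidate make all estimates accurate to within $1$, except with probability $e^{-8B}$. The selection then loses at most $2$. All steps take time polynomial in $\ell$, $\tau$, $M$, $N$ and the list size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $Q_k$ and $I_k$ be the output law and the mutual information obtained by giving equal weights to $a^1,\dots,a^k$. By \eqref{eq:dual},
\[
(k+1)I_{k+1}=\sum_{j\le k+1}D(W_{a^j}\|Q_{k+1})\ge kI_k+D(W_{a^{k+1}}\|Q_{k+1}).
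\]
Suppose that all the searches succeed. By Lemmas~\ref{lem:step} and~\ref{lem:search}, the last term is at least $\min\{c_\tau(s,s'),B\}-O(L^2)$ for $k\ge e^{4B}$. It is nonnegative for the other $k$, which form at most a fraction $2e^{-B}$ of $\{0,\dots,M-1\}$. Summing over $k$, and using $2Be^{-B}\le1$, we obtain
\[
I_M\ge\min\{c_\tau(s,s'),B\}-O(L^2).
\]
Estimate $I_M$ to within $1$ by sampling, with failure probability at most $e^{-2B}$, and let $r$ be the estimate minus $1$. The total failure probability is at most $Me^{-7B}+e^{-2B}\le e^{-B}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It is enough to obtain the factor $1-O(\eta)$ when $1/\eta$ is an integer, since $\eta$ can then be divided by a constant. We run the algorithm below on each strongly connected component and return the result with the largest $\hat\rho$.

Take $T$ from Lemma~\ref{lem:closed} with $k=2/\eta$, and write $c=c_T(s_0,s_0)$. Then $T\le4n^3/\eta$ and $c\ge(1-\eta)TC$. Let $\sE_t$ be the set of edges used at time $t$ by walks in $\sA_T(s_0,s_0)$, and let $\bar W_t$ be the average of their laws. Compute the rational numbers
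\[
\sigma=\max_t\max_{\alpha\in\sE_t}\chi^2(W_\alpha\|\bar W_t),\qquad\sigma_0=\frac{\eta^3}{256\,nT^4}.
\]
For $\alpha,\alpha'\in\sE_t$, choose walks through these two edges and observe only output $t$. Then \eqref{eq:cutoff} gives $\dd(W_\alpha,W_{\alpha'})\le4c$. Since $W_\alpha\le n\bar W_t$, we also have $\chi^2(W_\alpha\|\bar W_t)\le(1+\sqrt n)^2\dd(W_\alpha,\bar W_t)$. By convexity of $\dd$,
\begin{equation}\label{eq:sigma}
\sigma\le16nc .
\end{equation}
If $\sigma=0$, then $c=C=0$, and we return $0$ and any closed walk. There are two other cases.

\emph{Case 1: $0<\sigma\le\sigma_0$.} Here the outputs are nearly independent, and a convex program suffices. For a distribution $u$ on $\sA_T(s_0,s_0)$, let $\Phi(u)=\sum_tI(A_t;Y_t)$. This is a nonnegative concave function of the edge marginals of $u$, and $\max\Phi\ge c$ by subadditivity. The possible marginals are the unit flows in a trellis with at most $nT$ edges, and each such flow decomposes into at most $nT$ walks.

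Let $u_0$ pick a uniform time $t$, a uniform edge of $\sE_t$, and a fixed walk using that edge at that time. Maximize $\Phi$ over distributions $u=(1-\eta)u'+\eta u_0$, to additive accuracy $\eta\sigma/(16n)\le\eta c$. Since $\ln(1/\sigma)$ is polynomial in $\ell$, the ellipsoid method \cite{GLS} does this in time polynomial in $\ell$ and $1/\eta$. By concavity, the result has $\Phi(u)\ge(1-2\eta)c$.

Let $P_Y$ be the output law of $u$, and let $q$ be the product of its marginals $q_t$. Then $q_t\ge(\eta/T)\bar W_t$. For $\alpha,\alpha'\in\sE_t$, put
\[
\kappa_t(\alpha,\alpha')=\sum_y\frac{(W_\alpha(y)-q_t(y))(W_{\alpha'}(y)-q_t(y))}{q_t(y)} ,
\]
the sum being over the support of $\bar W_t$. In the Euclidean norm with weights $1/\bar W_t$, both $W_\alpha$ and $q_t$ are within $\sqrt\sigma$ of $\bar W_t$. Hence $|\kappa_t|\le\kappa:=4\sigma T/\eta$, and $T\kappa\le1$. For independent $A,A'\sim u$, we have $\E\kappa_t(A_t,A'_t)=0$. Therefore
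\[
\Phi(u)-I(u)=D(P_Y\|q)\le\chi^2(P_Y\|q)=\E\prod_t\bigl(1+\kappa_t(A_t,A'_t)\bigr)-1\le e^{T\kappa}-1-T\kappa\le(T\kappa)^2 .
\]
By \eqref{eq:sigma} and $\sigma\le\sigma_0$, we have $(T\kappa)^2\le\eta c$. Return the cycle consisting of $u$, and let $T\hat\rho$ be $\Phi(u)-(T\kappa)^2$, rounded down by at most $\eta\sigma/(16n)$. Then $(1-4\eta)c\le T\hat\rho\le I(u)$, as required.

\emph{Case 2: $\sigma>\sigma_0$.} By \eqref{eq:sigma}, $c\ge c_*:=\sigma_0/(16n)$, and $1/c_*=(n/\eta)^{O(1)}$. Let $\bar W$ be the average of all edge laws, and delete the outputs at which it vanishes. Define
\[
\tilde W_\alpha=(1-\theta)W_\alpha+\theta\bar W,\qquad\theta=(\eta c_*/4)^2/T .
\]
We mark quantities of this channel with a tilde. It is obtained from the original channel by replacing each output, with probability $\theta$, by an independent sample from $\bar W$. So $\tilde I(u)\le I(u)$ for every codebook $u$.

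For a codebook of length $T$, let $U$ indicate whether any output is replaced. It is independent of the input, and $\Pr(U=1)\le T\theta$. Hence
\[
\tilde I(u)\ge I(A;\tilde Y\mid U)-H(U)\ge(1-T\theta)I(u)-h_b(T\theta).
\]
As $h_b(x)\le2\sqrt x$, this gives $\tilde c_T(s_0,s_0)\ge(1-\eta)c$. Moreover, $\theta\bar W\le\tilde W_\alpha\le n\bar W$.

Now set
\[
L=\lceil K\ln(n/\eta)\rceil,\qquad B=L^2/\eta,\qquad T'=\lceil2B/c_*\rceil\,T .
\]
We have $n/\theta=(n/\eta)^{O(1)}$ and $nT'\le L^2(n/\eta)^{O(1)}$, with exponents independent of $K$. For a large enough absolute constant $K$, both numbers are at most $e^L$, and $L\ge3$. So $\tilde W$ satisfies \eqref{eq:A} for all $\tau\le T'$. Concatenating independent closed walks gives
\begin{equation}\label{eq:long}
\tilde c_{T'}(s_0,s_0)\ge\frac{T'}{T}(1-\eta)c\ge\max\{B,\ (1-\eta)^2T'C\}.
\end{equation}

Apply Proposition~\ref{prop:core} to $\tilde W$ for every feasible triple with $\tau\le T'$. There are at most $e^{2L}$ triples over all components, so all these runs succeed with probability at least $1-e^{2L-B}\ge9/10$. Assume that they do. Solve \eqref{eq:LP} with the resulting codebooks and rewards, and return its value $\hat\rho$ and an optimal cycle. Each reward is at most $\tilde I(u)\le I(u)$, so $\hat\rho\le\rho\le C$.

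Finally, apply Lemma~\ref{lem:split} to $\tilde W$ and $(s_0,s_0,T')$, with $\lambda=L$. Let $\Sigma$ be the sum of the $k$ truncated capacities that it provides. Then $\Sigma\ge\tilde c_{T'}(s_0,s_0)/(1+\eta)$. All terms of $\Sigma$ except possibly the last equal $B$, and by \eqref{eq:long} the first equals $B$ even when $k=1$. Hence $k\le2\Sigma/B$. The computed rewards of these $k$ triples add up to at least
\[
\Sigma-O(kL^2)\ge(1-O(\eta))\Sigma .
\]
The triples form a cycle of length $T'$, so \eqref{eq:long} gives $\hat\rho\ge(1-O(\eta))C$. The running time and the codebook sizes follow from $B^5L^4=\eta^{-5}L^{14}$ and $\ln M=O(L^2/\eta)$. \hfill$\square$

\section{Conclusions and Future Work}\label{sec:conc}

With small codebooks as its actions, the DP approach of \cite{RK} gives lower bounds of guaranteed relative accuracy for all input-driven FSCs with a known initial state. Two-word codebooks come within a logarithmic factor of capacity in deterministic polynomial time. For fixed $\eta$, greedily built codebooks come within a factor $1-\eta$ in randomized quasi-polynomial time.

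We do not know whether polynomial time is enough for the factor $1-\eta$, or even for some constant factor. It is also open whether the sampling in Section~\ref{sec:inner} can be removed, which would turn $\hat\rho$ into a deterministically certified bound.

\end{document}
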